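# Pull-in ranges of passivity-based phase-locked loops under fast sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous time, the synchronous reference frame (SRF) and arctangent (ATAN) phase-locked loops (PLLs) recover a constant grid frequency from any initial guess. We ask how much of this property survives a forward-Euler implementation with fixed gains and a small sampling period $h$, on an ideal balanced grid. The pull-in range of the normalized SRF-PLL is $\pi/h-K_P/2+O(h)$, where $K_P$ is the proportional gain. That of the ATAN-PLL is only $\pi\sqrt{2K_P/(3h)}+O(1)$, and beyond an explicit multiple of this value no initial condition locks. The square-root law persists, with an explicit constant, for every odd, Lipschitz, strictly passive proportional action. Finally, for linear proportional action, the sine is the only continuous, odd, nondegenerate phase detector whose pull-in range is asymptotic to the Nyquist frequency.

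## I. Introduction

A grid-connected converter obtains the angle and frequency of the grid from a phase-locked loop (PLL). Zonetti, Gomis-Bellmunt, Prieto-Araujo and Cheah-Mañe [1] derived the two standard loops as PI controllers acting on passive outputs, and generalized them by allowing a nonlinear proportional action $\Phi$. Their certificate is almost global for the synchronous reference frame (SRF)-PLL and global for the arctangent (ATAN)-PLL. Both certificates concern continuous time, whereas the algorithms run on digital processors. It is then natural to ask which passive output retains its convergence properties once it is sampled.

In continuous time, second-order loops with integral action have an infinite pull-in range [2], [3], also with a sawtooth detector [4]. Further work has given exact lock-in ranges [5] and has addressed more general grid models [6] and unbalance [7]. For digital loops with nonuniform sampling, locking conditions are studied in [8], [9], and fractal basin boundaries in [10]. The closest earlier result comes from filter theory. The sampled ATAN-PLL is equivalent to a second-order filter with two's complement overflow, and Ebert, Mazo and Taylor [11] showed that such filters can oscillate although their linear part is stable. Thus the mere existence of false locks is not new. To our knowledge, however, the pull-in range of neither sampled loop has been determined.

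We determine both ranges for an ideal grid, fixed gains and a small sampling period $h$:

$$
\Omega_h^{\rm SRF}=\frac{\pi}{h}-\frac{K_P}{2}+O(h),\qquad
\Omega_h^{\rm ATAN}=\pi\sqrt{\frac{2K_P}{3h}}+O(1).
$$

Sampling therefore reverses the ranking suggested by the continuous-time certificates. As $h\to0$, the fraction of the Nyquist band from which the loop locks tends to one for the SRF-PLL and to zero for the ATAN-PLL. The proofs correct the energy functions of [1] for the effect of sampling. For smooth detectors the corrections come from the classical averaging method, as used for circle maps in [12].

Section II states the problem. Sections III and IV treat the SRF-PLL and the generalized ATAN-PLL, and Section V considers other storage functions. Section VI gives an example and Section VII concludes.

**Notation.** We write $\Delta u_k:=u_{k+1}-u_k$, and use the same symbol for the increment of a function along a solution. The mean of a periodic sequence, or of a periodic function of the angle $\delta$, is $\langle\cdot\rangle$. The gains and the functions $g,\Phi$ are fixed. Positive constants $c,C,C_1,\dots$, and those implied by $O(\cdot)$, may depend on them, but not on $h$, on time or on the initial condition.

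## II. Problem setup

We work under the following assumptions.

**Assumption II.1.** The measured voltage is balanced, has constant amplitude and constant frequency $\omega$, and is not affected by the PLL.

**Assumption II.2.** The voltage is sampled with period $h$, without noise, quantization or delay. Both integrators of the PLL are updated by the forward Euler rule.

Let $\delta_k$ and $\tilde\omega_k$ be the angle and frequency estimation errors at the $k$-th sample. The loops of [1] become

$$
\begin{aligned}
\delta_{k+1}&=\delta_k+h\tilde\omega_k-hK_P\Phi(g(\delta_k)),\\
\tilde\omega_{k+1}&=\tilde\omega_k-hK_I\,g(\delta_k),
\end{aligned}\tag{II.1}
$$

with $K_P,K_I>0$. The $2\pi$-periodic *detector* $g$ is the passive output associated with the storage function $\int_0^\delta g$. For the SRF-PLL, $g=\sin$, the voltage amplitude being absorbed in the gains. For the ATAN-PLL, $g(\delta)$ is the representative of $\delta$ in $[-\pi,\pi)$. The conventional loops have $\Phi=\mathrm{Id}$. We set

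$$a:=hK_P,\qquad b:=h^2K_I.$$

A solution *locks* if $(g(\delta_k),\tilde\omega_k)\to(0,0)$. The *pull-in range* $\Omega_h$ is the supremum of the numbers $\Omega\ge 0$ such that every solution with $|\tilde\omega_0|<\Omega$ locks, whatever $\delta_0$.

Frequencies that differ by $2\pi/h$ produce the same samples, so $\Omega_h$ cannot exceed the Nyquist frequency $\pi/h$.

**Problem II.3.** Determine $\Omega_h$ as $h\to0$, and find the detectors for which $h\Omega_h\to\pi$.

## III. SRF-PLL

In this section $\Phi=\mathrm{Id}$. With $w:=h\tilde\omega$, system (II.1) reads

$$
\Delta\delta=w-ag(\delta),\qquad \Delta w=-bg(\delta).\tag{III.1}
$$

We call $g$ *regular* if it is continuous, odd and nondegenerate in the sense that $g(\delta)\ge\rho\sin\delta$ on $[0,\pi]$ for some $\rho>0$. The first proposition covers more detectors than the sine, for use in Section V.

**Proposition III.1.** *Let $g$ be a regular trigonometric polynomial of degree $N$, and fix $0<\bar w<\pi/N$. For all sufficiently small $h$, every solution of (III.1) with $|w_0|\le\bar w$ locks.*

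*Proof.* Fix $w^\circ\in(\bar w,\pi/N)$ and let $|w|\le w^\circ$. Parity will refer to the map $(\delta,w)\mapsto(-\delta,-w)$. Let $P=\sum_l P_l(w)\mathrm e^{\mathrm il\delta}$ be real and odd, with zero mean, degree at most $2N$ and smooth coefficients. Define

$$
\mathcal BP:=\sum_{l\ne0}\frac{wP_l(w)}{\mathrm e^{\mathrm ilw}-1}\,\mathrm e^{\mathrm il\delta}.
$$

The function $Z=\mathcal BP$ is real, even and smooth for $|w|<\pi/N$, and it satisfies $Z(\delta+w,w)-Z(\delta,w)=wP$. By parity its gradient vanishes at $(0,0)$ and $(\pi,0)$. Regularity then gives $\nabla Z(\delta+w,w)=O(|g|+|w|)$, where $g=g(\delta)$. By Taylor's formula,

$$
\Delta Z=wP-ag\,\partial_\delta Z(\delta+w,w)+O(h^2)(g^2+w^2),\tag{III.2}
$$

and the middle term is $O(h)(g^2+w^2)$.

Let $U:=\mathcal Bg$ and $E:=g\,\partial_\delta U(\delta+w,w)$. Then $E$ is even and $E(\delta,0)=g^2$. In terms of the Fourier coefficients $g_l$,

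$$
\Gamma(w):=\langle E\rangle=\sum_{l=1}^N|g_l|^2\,lw\cot\frac{lw}{2},\qquad \Gamma(0)=\langle g^2\rangle.\tag{III.3}
$$

Since $0<t\cot t\le1-t^2/3$ for $|t|<\pi/2$, the ratio $\chi:=\Gamma(w)/\Gamma(0)$ satisfies $c\le\chi\le1-w^2/12$. Hence

$$
E_\star:=\chi^2g^2+\Gamma(0)\chi(1-\chi)\ge c\,(g^2+w^2).
$$

The function $E_\star$ is even, has mean $\Gamma(w)$, and agrees with $E$ at $w=0$. We may therefore take $P:=(E-E_\star)/w$ and define

$$
\mathcal W_1:=\frac{w^2}{2b}+U+a\,\mathcal BP.\tag{III.4}
$$

The first term has increment $-wg+bg^2/2$. Applying (III.2) to the other two gives, for small $h$,

$$
\Delta\mathcal W_1=-aE_\star+O(h^2)(g^2+w^2)\le-ch\,(g^2+w^2).
$$

As $2b\mathcal W_1=w^2+O(h^2)$, induction shows that the solution stays in $|w|\le w^\circ$. There $\mathcal W_1$ is bounded below, so $\sum_k(g(\delta_k)^2+w_k^2)<\infty$. ∎

For $g=\sin$ it remains to study a neighbourhood of the Nyquist frequency. Let $\nu:=\pi-w$, and let $\Delta_2$ denote the increment over two samples.

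**Proposition III.2.** *Let $g=\sin$. There is $\bar\nu>0$ such that, for small $h$, some function $\mathcal I(\delta,\nu)=\nu+O(h^2)$, defined for $a/5\le\nu\le2\bar\nu$, satisfies*

$$
\Delta_2\mathcal I=\frac{ab\nu}{4}\Big[1-\frac{a^2}{4\nu^2}+O(\nu)\Big]\qquad\text{for }\ a/4\le\nu\le\bar\nu.\tag{III.5}
$$

*Proof.* Put $s:=\sin\delta$, $\epsilon:=a/\nu$ and $\beta:=K_I/K_P^2$, so that $b=\beta\epsilon^2\nu^2$. The sum of two consecutive detector outputs is

$$
S=s-\sin\big(\delta-\nu(1+\epsilon s)\big)=\nu G+\tfrac12\nu^2(1+\epsilon s)^2s+O(\nu^3),
$$

where $G:=(1+\epsilon s)\cos\delta$. We have $\Delta_2\delta=-2\nu-bs-aS$ modulo $2\pi$ and $\Delta_2\nu=bS$, while $\epsilon$ is mapped to $\epsilon/(1+\beta\epsilon^2\nu S)$.

Regard $(\delta,\nu,\epsilon)$ as independent variables. The two-step map then does not involve $h$, and it is smooth for $\epsilon\in[0,5]$ and $|\nu|$ small. Up to $O(\nu^3)$,

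$$
\Delta_2\delta=-2\nu-\nu^2(\beta\epsilon^2s+\epsilon G),\qquad
\Delta_2\nu=0,\qquad
\Delta_2\epsilon=-\nu^2\beta\epsilon^3G.
$$

Define

$$
Y_0(\delta,\nu,\epsilon):=-\frac{\sin(\delta+\nu/2)}{2\cos(\nu/2)}-\frac{\epsilon}{4}s^2 .
$$

Since $\partial_\delta Y_0=-G/2$ at $\nu=0$,

$$
\begin{aligned}
\Delta_2Y_0={}&\big[Y_0(\delta-2\nu,\nu,\epsilon)-Y_0(\delta,\nu,\epsilon)\big]\\
&+\nu^2\big[\tfrac12G(\beta\epsilon^2s+\epsilon G)+\tfrac14\beta\epsilon^3s^2G\big]+O(\nu^3).
\end{aligned}
$$

The first bracket has zero mean and equals $\nu G+O(\nu^2)$. Hence $S-\Delta_2Y_0=O(\nu^2)$. At $\epsilon=0$, both $S$ and $\Delta_2Y_0$ equal $2\sin(\nu/2)\cos(\delta-\nu/2)$ exactly. It follows that

$$S-\Delta_2Y_0=\epsilon\nu^2\Lambda(\delta,\nu,\epsilon)=a\nu\Lambda$$

with $\Lambda$ smooth. Let $\Lambda_0:=\Lambda|_{\nu=0}$. From

$$
\langle sG\rangle=\langle s^2G\rangle=0,\qquad
\langle(1+\epsilon s)^2s\rangle=\epsilon,\qquad
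\langle G^2\rangle=\tfrac12+\tfrac18\epsilon^2
$$

we obtain $\langle\Lambda_0\rangle=\frac14(1-\epsilon^2/4)$.

Let $Y_1(\delta,\epsilon)$ be the zero-mean periodic solution of $-2\partial_\delta Y_1=\Lambda_0-\langle\Lambda_0\rangle$. Then $\Delta_2Y_1=\nu(\Lambda_0-\langle\Lambda_0\rangle)+O(\nu^2)$. The function $\mathcal I:=\nu-b(Y_0+aY_1)$ thus satisfies $\Delta_2\mathcal I=ab\nu[\langle\Lambda_0\rangle+O(\nu)]$, which is (III.5). ∎

We can now solve Problem II.3 for the SRF-PLL.

**Proposition III.3.** *For the SRF-PLL there is $C$ such that, for all sufficiently small $h$:*

1. *every solution with $|\tilde\omega_0|\le\pi/h-K_P/2-Ch$ locks, and for almost all these initial conditions $\delta_k\to0$ modulo $2\pi$;*
2. *no solution with $|\tilde\omega_0|\ge\pi/h-K_P/2+Ch$ locks.*

*In particular, $\Omega_h=\pi/h-K_P/2+O(h)$.*

*Proof.* By symmetry let $w_0\ge0$. Note that $|1-a^2/(4\nu^2)|\ge|\nu-a/2|/\nu$. After decreasing $\bar\nu$, this dominates the $O(\nu)$ term of (III.5) for $a\le\nu\le\bar\nu$. It also does so for $a/4\le\nu\le a$ if $|\nu-a/2|\ge C_1h^2$, with $C_1$ large. In both regions $\Delta_2\mathcal I$ has the sign of $\nu-a/2$, and for fixed $h$ it is bounded away from zero. Take $C$ sufficiently large compared with $C_1$.

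Suppose $a/2+Ch^2\le\nu_0\le\bar\nu$. As $\mathcal I=\nu+O(h^2)$ increases, the sequence $\nu_{2k}$ stays above $a/2+C_1h^2$ and eventually exceeds $\bar\nu$. Proposition III.1 with $\bar w=\pi-\bar\nu$ then gives locking. It applies directly if $\nu_0>\bar\nu$.

A locking solution converges on the cylinder to $(0,0)$ or to $(\pi,0)$. For small $h$ the map (III.1) is a diffeomorphism, and $(\pi,0)$ is a hyperbolic saddle with characteristic polynomial $(\lambda-1)^2-a(\lambda-1)-b$. Its stable manifold has measure zero. This proves 1).

A locking solution with $\nu_0\le a/2-Ch^2$ would cross the interval $[a/2-Ch^2,\,a/2-C_1h^2]$ upwards, by double steps of size at most $2b$. During the crossing $\mathcal I$ decreases, while $\nu$ gains $(C-C_1)h^2-O(h^2)$. For large $C$ this contradicts $\mathcal I=\nu+O(h^2)$, which proves 2). ∎

## IV. ATAN-PLL

We turn to the arctangent detector, with a general proportional action.

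**Assumption IV.1.** On $[-\pi,\pi]$, the function $\Phi$ is odd, Lipschitz and strictly passive: $s\Phi(s)\ge\rho s^2$ for some $\rho>0$.

Here we measure angles in cycles. Let $x:=g(\delta)/2\pi$, $z:=h\tilde\omega/2\pi$ and $\varphi(x):=\Phi(2\pi x)/2\pi$. Extend $\varphi$ continuously by constants outside $[-\frac12,\frac12]$. Let $L$ be its Lipschitz constant and $M:=\max|\varphi|$. System (II.1) becomes

$$
x_{k+1}=x_k+v_k-n_k,\qquad z_{k+1}=z_k-bx_k,\qquad v_k:=z_k-a\varphi(x_k),\tag{IV.1}
$$

where the integer $n_k$ returns $x_{k+1}$ to $[-\frac12,\frac12)$. A *slip* occurs at $k$ if $n_k\ne0$. Our estimates use only (IV.1) and $|x_k|\le\frac12$, so they are invariant under a change of all signs. Define

$$
D:=\int_{-1/2}^{1/2}x\varphi(x)\,dx,\qquad z_\star:=\sqrt{2aD},\qquad
\Omega_\star:=\frac{2\pi z_\star}{h}=\Big(\frac{K_P}{\pi h}\int_{-\pi}^{\pi}s\Phi(s)\,ds\Big)^{1/2}.
$$

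A preliminary proposition shows that the loop dissipates energy except at slips.

**Proposition IV.2.** *Under Assumption IV.1, let $f(x):=a\varphi(x)-bx$, $\ell:=La+b$ and*

$$
\mathcal W_2(x,z):=x^2+\frac{z^2}{b}-(1+\ell)xz+\int_0^xf .
$$

*If $h$ is small and $|v_k|\le\frac14$, then*

$$
\Delta\mathcal W_2\le-2a(1-Ch)\,x_k\varphi(x_k)+|n_k|\,(|v_k|+Ch).\tag{IV.2}
$$

*Proof.* Drop the index and put $\xi:=x+v$, $z':=z-bx$ and $f=f(x)$, so that $v=z'-f$. In passing from $(x,z)$ to $(\xi,z')$:

- the form $x^2-xz+z^2/b$ changes by exactly $-f\,(2x+v)$;
- the product $xz$ changes by $v^2+vf-bx^2$;
- the integral changes by at most $fv+\ell v^2/2$.

The total change is at most

$$
-2xf-\tfrac{\ell}{2}v^2-\ell vf+\ell bx^2\le-2xf+\tfrac{\ell}{2}f^2+\ell bx^2=-2ax\varphi(x)+O(h^2)x^2 .
$$

Since $x\varphi(x)\ge\rho x^2$, this gives the first term of (IV.2).

If $n\neq0$, then $n=\pm1$ and $n\xi\ge\frac12$. Replacing $\xi$ by $\xi-n$ adds $1-2n\xi+nz'+O(h)\le|v|+O(h)$. ∎

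At speed $v$, a full turn dissipates about $2aD/v$, and the slip that ends it can inject about $v$. These amounts balance at $v=z_\star$. The next two propositions prove that this is the threshold.

**Proposition IV.3.** *Under Assumption IV.1 there is $C$ such that, for small $h$, every solution with $|z_0|\le z_\star-Ch$ locks.*

*Proof.* Let $r:=z_\star-C_1h$ and $|z_0|\le r-C_2h$, with constants to be chosen. For small $h$ we have $z_\star/2\le r\le\frac18$. Consider an initial time interval on which $|v_k|\le r$, and two consecutive slips $i<j$ in it. By symmetry let $n_i=1$.

Then $x_i>0$ and $v_i\ge0$, so $z_{i+1}=v_i+f(x_i)>0$. Also $x_{i+1}\le-\frac12+r$. While $x_k$ remains negative, $z_k$ increases and $0<v_k\le r$, so no slip occurs. Hence $0\le x_l<r$ for some $l$ with $i<l<j$. Finally, $|x_j|\ge\frac12-r$.

On each of the stretches $i<k\le l$ and $l<k\le j$, the intervals of length $r$ centred at the points $|x_k|$ therefore cover $[2r,\frac12-r]$. The function $x\varphi(x)$ is even, nonnegative and Lipschitz, so

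$$
r\sum_{k=i+1}^{j}x_k\varphi(x_k)\ge2\int_{2r}^{1/2-r}\big(x\varphi(x)-Cr\big)\,dx=D-O(r).
$$

By (IV.2), the change of $\mathcal W_2$ from time $i+1$ to time $j+1$ is at most

$$
r-z_\star^2/r+O(h)\le-C_1h+O(h).
$$

The implied constant does not depend on $C_1$, so we can make this at most $-h$.

Between slips $\mathcal W_2$ does not increase, and the first slip adds less than $1$. Thus $\mathcal W_2\le\mathcal W_2(x_0,z_0)+1$ on the time interval considered and at the next sample. At these times $|z_k|\le1$, so $\mathcal W_2-z^2/b$ is bounded independently of $h$. It follows that $z_k^2\le z_0^2+O(h^2)$, and then $|v_k|\le|z_0|+O(h)\le r$ for large $C_2$. By induction, $|v_k|\le r$ for all $k$.

Since $\mathcal W_2$ is bounded below, there are finitely many slips. After the last one, (IV.2) gives $\sum x_k^2<\infty$. Hence $x_k\to0$ and $z_k=\Delta x_k+a\varphi(x_k)\to0$. ∎

For coprime integers $1\le p<q$, a *false lock of type $p/q$* is a $q$-periodic solution of (IV.1) with $|x_k|<\frac12$ and $\langle n\rangle=p/q$.

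**Proposition IV.4.** *Let Assumption IV.1 hold.*

1. *For any $h$, a false lock of type $p/q$ exists whenever $4aMq^2+bq^3<8$.*
2. *There is $C$ such that, for small $h$, a false lock of type $1/q$ exists whenever $q\ge2$ and $1/q\ge z_\star+Ch$. It slips exactly at $k\equiv q-1\pmod q$ and has $x_0<\dots<x_{q-1}$. Uniformly in $q$, both $z_k$ and $v_k$ equal $1/q+O(h)$, and the margins $\mu_-:=x_0+\frac12$ and $\mu_+:=\frac12-x_{q-1}$ satisfy*
$$
\mu_\pm=\frac{1\pm q^2z_\star^2}{2q}+O(h).\tag{IV.3}
$$
3. *If $\Phi=\mathrm{Id}$ and $b<a<1$, every false lock is exponentially stable.*

*Proof.* Let $\sigma_j:=(j+\frac12)/q-\frac12$ for $0\le j<q$, extended periodically. On $q$-periodic sequences define

$$
(Ju)_k:=\sum_{j=0}^{q-1}\sigma_ju_{k+j}.
$$

Direct computation gives

$$
\Delta Ju=u-\langle u\rangle,\qquad\langle Ju\rangle=0,\qquad\|Ju\|_\infty\le\tfrac q4\|u\|_\infty.\tag{IV.4}
$$

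The sequence $\hat x_k:=\sigma_{pk}$ has zero mean, and $\Delta\hat x_k=p/q-n_k$ with $n_k\in\{0,1\}$. Consider the equation

$$
x=\hat x-aJ\varphi(x)-bJ^2x.\tag{IV.5}
$$

On the cube $\|x\|_\infty\le1$, the right-hand side is within $\theta:=aMq/4+bq^2/16$ of $\hat x$. If $\theta\le\frac12$, Brouwer's theorem gives a solution, and this solution has zero mean. Set $z:=p/q+a\langle\varphi(x)\rangle-bJx$. By (IV.4), the equations (IV.1) hold. We have a false lock provided $\|x\|_\infty<\frac12$.

In case 1), $\theta<1/(2q)$ and $\|\hat x\|_\infty=\frac12-1/(2q)$, which suffices.

In case 2), $q=O(h^{-1/2})$ and $\theta=O(h^{1/2})$. The formula for $z$ gives the estimates of $z_k$ and $v_k$. In particular $v_k>0$, so the points are ordered as stated. Moreover,

$$
a\sum_j\sigma_j\varphi(x_j)=a\sum_j\sigma_j\varphi(\sigma_j)+O(aq\theta)=aqD+O(h).
$$

Equation (IV.5) at $k=0$ now yields $\mu_-=1/(2q)-aqD+O(h)$. Together with $\mu_-+\mu_+=v_{q-1}$, this is (IV.3). Since $qz_\star\le1$, we have $2\mu_\pm\ge1/q-z_\star-O(h)>0$ for large $C$.

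In case 3), the map is affine near each point of the orbit. Its linear part is always the same and has characteristic polynomial $\lambda^2-(2-a)\lambda+1-a+b$, whose roots lie in the open unit disc. ∎

**Corollary IV.5.** *Under Assumption IV.1, $\Omega_h=\Omega_\star+O(1)$ as $h\to0$. For the conventional ATAN-PLL,*

$$
\Omega_h=\pi\sqrt{\frac{2K_P}{3h}}+O(1).
$$

*Proof.* Proposition IV.3 gives the lower bound. The largest $q$ allowed in Proposition IV.4, part 2), has $1/q=z_\star+O(h)$, and its false lock gives the upper bound. ∎

This leaves open whether most solutions might pass between the false locks. For the conventional loop we show that, slightly further out, none does. Let $\zeta:=K_P/(2\sqrt{K_I})$ be the damping ratio, and define

$$
m:=\begin{cases}\exp\big(-\pi\zeta/\sqrt{1-\zeta^2}\big),&\zeta<1,\\0,&\zeta\ge1,\end{cases}
\qquad\kappa:=\sqrt{\frac{1+m}{1-m}} .
$$

**Proposition IV.6.** *For the ATAN-PLL with $\Phi=\mathrm{Id}$ there is $C$ such that, for all sufficiently small $h$, no solution with $|\tilde\omega_0|\ge\kappa\Omega_\star+C$ locks.*

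*Proof.* **Step 1: the linear dynamics.** From (IV.1),

$$
v_{k+1}=(1-a)v_k-bx_k+an_k.\tag{IV.6}
$$

The differences $(e,d)$ in $(x,v)$ between two solutions with the same slips therefore obey

$$
e_{k+1}=e_k+d_k,\qquad d_{k+1}=(1-a)d_k-be_k.\tag{IV.7}
$$

Call $j$ a *peak* if $d_{j-1}>0\ge d_j$. At a peak, (IV.7) gives $e_j>e_{j-1}>0$ and $-be_j\le d_j\le0$.

In the variables $(e,d/h)$, (IV.7) is the Euler scheme for $\ddot R+K_P\dot R+K_IR=0$. This equation is exponentially stable. By telescoping, the transition matrices of the scheme and of the equation differ after $i$ steps by at most $Cih^2\mathrm e^{-cih}=O(h)$. Let $R$ be the solution with $R(0)=1$ and $\dot R(0)=0$. At a peak we get, uniformly in $i\ge0$,

$$
e_{j+i}=e_j\big(R(ih)+O(h)\big),\qquad d_{j+i}=he_j\big(\dot R(ih)+O(h)\big).\tag{IV.8}
$$

This free response of a damped oscillator satisfies, for $t\ge0$,

$$
R(t)\ge-m,\qquad|\dot R(t)|\le Ct,\qquad c\min(t^2,1)\le1-R(t)\le Ct^2.\tag{IV.9}
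$$

**Step 2: a reference orbit.** Let $q$ be the largest integer with $1/q\ge\kappa z_\star+C_1h$. Then $1/q=\kappa z_\star+O(h)$, and $q$ is of order $h^{-1/2}$. Denote by bars the false lock of Proposition IV.4, part 2). For large $C_1$, (IV.3) gives

$$
\mu_--m\mu_+=\frac{1-m}{2}\Big(\frac1q-q\kappa^2z_\star^2\Big)+O(h)\ge h.\tag{IV.10}
$$

Summing (IV.6) along this orbit gives, for $1\le i\le q-1$,

$$
\bar v_i+a-\bar v_0=\sum_{l=i}^{q-1}(a\bar v_l+b\bar x_l)\ge\frac{a}{2q},\tag{IV.11}
$$

because each term equals $a/q+O(h^2)$.

**Step 3: a first fast slip.** Suppose that a solution with $z_0\ge1/q+C_2h$ locks; negative $z_0$ is symmetric. This solution has finitely many slips. Restart it at the last time at which $z_k\ge1/q+C_2h$. Since $|\Delta z|\le b/2$, from then on

$$
v_k\le1/q+O(h)\le2/q,\qquad\text{and hence}\qquad n_k\le1.\tag{IV.12}
$$

Call a time $k$ *good* if $n_{k-1}=1$ and $v_k>\bar v_0$. For large $C_2$ we have $v_k>\max(1/q,\bar v_0)$ for $0\le k\le q$, so a good time exists. We will show that every good time is followed by another. This contradicts the finiteness of the number of slips.

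**Step 4: the next mismatch is an early slip.** Shift a good time to $0$. Let $\tau\ge1$ be the first time with $\eta:=n_{\tau-1}-\bar n_{\tau-1}\ne0$. It is finite because the reference orbit slips forever. Let $(e,d)$ solve (IV.7) from

$$e_0=x_0-\bar x_0\ge-\mu_-,\qquad d_0=v_0-\bar v_0>0 .$$

It equals $(x-\bar x,v-\bar v)$ before time $\tau$, and

$$
x_\tau=\bar x_\tau+e_\tau-\eta,\qquad v_\tau=\bar v_\tau+d_\tau+a\eta.\tag{IV.13}
$$

Let $j\ge1$ be the first peak, with $j=\infty$ if there is none. If $j\le\tau-q$, some $k\in[j,j+q)$ satisfies $k\equiv q-1\pmod q$ and $k<\tau$, so that $e_k\le\mu_+$. By (IV.8) and (IV.9),

$$
j\le\tau-q\quad\Longrightarrow\quad e_j\le(1+O(h))\,\mu_+.\tag{IV.14}
$$

We claim that $e_\tau>-\mu_-$. There are three cases.

- If $j\ge\tau$, then $e_\tau>e_0\ge-\mu_-$.
- If $\tau-q<j<\tau$, then $e_\tau=e_j(1+O(h))>0$.
- If $j\le\tau-q$, then (IV.8), (IV.9) and (IV.14) give $e_\tau\ge-m\mu_+-O(h^{3/2})$, which exceeds $-\mu_-$ by (IV.10).

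Thus $\bar x_\tau+e_\tau>-\frac12$, and (IV.13) excludes $\eta<0$. By (IV.12), $n_{\tau-1}=1$ and $\bar n_{\tau-1}=0$. In particular $\tau\not\equiv0\pmod q$. Now (IV.13) and (IV.11) give

$$
e_\tau\ge\mu_+,\qquad v_\tau-\bar v_0\ge d_\tau+\frac{a}{2q}.\tag{IV.15}
$$

**Step 5: the time $\tau$ is good.** If $j>\tau$, then $d_\tau>0$ and (IV.15) concludes. Let $j\le\tau$. Either $\tau-j<q$, or (IV.8), (IV.14) and $e_\tau\ge\mu_+$ give $R((\tau-j)h)\ge1-O(h)$. In both cases $(\tau-j)h=O(h^{1/2})$, using (IV.9) in the second. Therefore $d_\tau=O(h^{3/2})\,e_j$.

To bound $e_j$, let $k\ge0$ be the largest multiple of $q$ smaller than $j$. Then $n_{k-1}=1$, so (IV.12) gives $e_k\le2/q$. It also gives $d_i\le Ch$ for $i<\tau$. Hence $e_j\le2/q+Cqh=O(h^{1/2})$, and $d_\tau=O(h^2)$. Since $a/(2q)$ is of order $h^{3/2}$, (IV.15) yields $v_\tau>\bar v_0$. ∎

**Remark IV.7.** For $\zeta\ge1$ we have $\kappa=1$. The conventional loop then passes from locking for every initial angle to locking for none within a frequency window of bounded width. For $\zeta<1$ we do not determine which solutions lock between $\Omega_\star$ and $\kappa\Omega_\star$. The common tuning $\zeta=1/\sqrt2$ gives $\kappa\approx1.044$.

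**Remark IV.8.** For $\Phi=\mathrm{Id}$, eliminating $z$ gives $x_{k+2}\equiv(2-a)x_{k+1}-(1-a+b)x_k\pmod 1$. This is the filter of [11], and the false locks are its overflow oscillations. Loops that unwrap the measured angle, such as [13], have an additional state and are not of the form (II.1).

## V. Other storage functions

One may hope to combine the linearity of the arctangent detector with the pull-in range of the sine by smoothing the discontinuity. The next proposition shows that every other regular detector loses a fixed fraction of the Nyquist band.

**Proposition V.1.** *Let $\Phi=\mathrm{Id}$ and let $g$ be regular.*

1. *If $g$ is a trigonometric polynomial of degree $N$, then*
$$
\frac{\pi}{N}\le\liminf_{h\to0}h\Omega_h\le\limsup_{h\to0}h\Omega_h<\frac{2\pi}{N}.
$$
2. *Otherwise $h\Omega_h\to0$.*

*Consequently, $h\Omega_h\to\pi$ if and only if $g$ is a positive multiple of the sine.*

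*Proof.* The lower bound in 1) is Proposition III.1. For the upper bound, (III.3) shows that $\Gamma(w)\to-\infty$ as $w\uparrow2\pi/N$. Choose an interval $[w_-,w_+]\subset(0,2\pi/N)$ of positive length on which $\Gamma<0$ and $\mathrm e^{\mathrm ilw}\ne1$ for $1\le l\le2N$. The operator $\mathcal B$ is well defined near this interval. Define $\mathcal W_1$ by (III.4), now with $P:=(E-\Gamma)/w$. The same Taylor expansion gives, for small $h$,

$$
\Delta\mathcal W_1=-a\Gamma(w)+O(h^2)>0,\qquad w\in[w_-,w_+].
$$

Since $2b\mathcal W_1=w^2+O(h^2)$ and $\Delta w=O(h^2)$, no solution crosses the interval downwards. Hence $h\Omega_h\le w_+$.

In case 2), $g_q\ne0$ for arbitrarily large $q$. Fix such a $q$. The function $\psi\mapsto\sum_{k=0}^{q-1}g(\psi+2\pi k/q)$ is odd and not identically zero, so it has opposite signs at some points $\pm\psi_0$, with $\psi_0>0$. We seek $\delta_k=\psi+2\pi k/q+u_k$, with $u$ of period $q$, such that

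$$
u+aJg(\delta)+bJ^2g(\delta)=0,\qquad\langle g(\delta)\rangle=0 .
$$

Consider the box $\|u\|_\infty\le\varepsilon$, $|\psi|\le\psi_0$. Take $\varepsilon$ small and then $h$ small. Each of the $q+1$ left-hand sides then has opposite signs on the corresponding pair of faces, and the Poincaré–Miranda theorem gives a solution. By (IV.4), $\delta$ and $w:=2\pi/q-bJg(\delta)$ solve (III.1). This solution does not lock, so $\limsup h\Omega_h\le2\pi/q$. Letting $q\to\infty$ proves 2).

The last assertion follows from 1), 2) and Proposition III.3, because a regular polynomial of degree one is a positive multiple of the sine. ∎

## VI. Numerical example

We evaluate the formulas for $\Phi=\mathrm{Id}$ and the gains $K_P=200$, $K_I=10^3$ used in [1], with sampling at $10$ kHz. Then $a=0.02$, $b=10^{-5}$, $M=\frac12$ and $\zeta>1$.

Parts 1) and 3) of Proposition IV.4 are not asymptotic, and they apply to every $q\le14$. This ATAN-PLL therefore has at least $63$ exponentially stable false locks, one of them with mean frequency error $10^4/14\approx714$ Hz.

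Dropping the remainders, whose constants we have not computed, Corollary IV.5 gives a pull-in range of $577$ Hz. For the normalized SRF-PLL with the same gains, Proposition III.3 gives $4984$ Hz. Both values are ample for a $50$ Hz grid. The difference matters for slow loops and for large frequency uncertainty. With $K_P=10$ and sampling at $1$ kHz, the two formulas give $41$ Hz and $499$ Hz.

## VII. Conclusions

For an ideal grid and a forward-Euler implementation with small sampling period, we have determined the pull-in ranges of the SRF-PLL and of the generalized ATAN-PLL under Assumption IV.1. The first misses the Nyquist frequency by about half the proportional gain. The second grows only as the square root of the sampling rate, because each sampled crossing of the discontinuity can inject energy. With linear proportional action, no regular detector other than a multiple of the sine attains the Nyquist limit. The SRF-PLL with nonlinear $\Phi$, and the effects of noise and computational delay, remain open.
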